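# Competing with the true distribution under a lying oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider sequential prediction of an i.i.d. $m$-ary source under the loss $\ln\frac1x+k\ln\ln(\frac1x+c)$, where $x$ is the probability given to the outcome. Samanta, Karamchandani and Nair proposed this loss to model a search with $k$ lies, and proved $O(\log n)$ regret against the true distribution over $n$ rounds. The loss is improper, and we ask whether the gain from misreporting can pay for the cost of learning, for all sources at once. For all but countably many $c$, we show that it can. With a known horizon $n\ge m$, the minimax regret is $\frac m2\ln\min\{n/m,\ln^4m\}+O(m)$, which is bounded in $n$. With an unknown horizon, the optimal regret grows as $\kappa\ln\ln n$, and we determine $\kappa$ exactly. We also characterize the exceptional parameters, where the minimax regret is $\Theta(\log n)$.

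## I. Introduction

Universal prediction asks how much a learner loses by not knowing the source. For a memoryless source on $m$ symbols under log-loss, the answer is $\frac{m-1}2\ln n+O(1)$ over $n$ rounds [1], [2], and about $\frac m2\ln(n/m)$ when $1\ll m\ll n$ [3]. The benchmark in these results is a forecaster who announces the true distribution in every round.

Log-loss also measures the number of yes/no questions needed to find the outcome. Dagan, Filmus, Kane and Moran [4] showed that $k$ false answers add roughly $k\log\log(1/x)$ questions for an outcome of probability $x$. Samanta, Karamchandani and Nair [5] added such a term to the loss and kept the same benchmark in their stochastic setting. They proved that add-$\beta$ estimators have regret $O(\log n)$, with a constant that depends on the smallest probability of the source, and they left lower bounds open.

One might expect a matching logarithmic lower bound. However, the new loss is not proper, as the classical characterization of log-loss suggests [6]. For almost every source, some distorted forecast beats the true distribution by a constant per round. This raises a question with no counterpart under log-loss: *can the gain from misreporting pay for the cost of learning, uniformly over all sources?* The obstacle is a finite set of *honest* sources, at which there is nothing to gain. Near such a source the gain is small, and it takes a long time to learn the direction in which to distort.

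We answer the question for every $m\ge2$, $k\ge1$ and $c\ge1$. Outside an explicit exceptional set of parameters, the minimax regret with a known horizon follows the log-loss curve until $n\approx m\ln^4m$, and then stays at $2m\ln\ln m+O(m)$. With an unknown horizon, the optimal growth is $\kappa\ln\ln n$, where $\kappa<1+5k/4$ for every alphabet size. Logarithmic regret is unavoidable exactly on the exceptional set.

Knowing the horizon is thus worth an unbounded factor here, whereas with two experts it is worth a constant factor [7]. Iterated logarithms of a similar origin occur in sequential testing [8], model selection [9], [10], and estimation at data-dependent sample sizes [11]. Closest in form is a result of Corenflos [12], who finds an exact iterated-logarithm price of anytime validity for e-processes. These works do not treat regret under an improper loss. Our anytime rule is a soft version of Hodges' estimator [13] with the Hannan–Quinn threshold [9], and our converse uses the many-scales change of measure that goes back to Farrell [8].

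## II. Problem Formulation

### A. General Model

Let $\mathcal D$ be the set of distributions on $[m]$, where $m\ge2$. The outcomes $y_1,y_2,\ldots$ are i.i.d. from an unknown $p\in\mathcal D$. After seeing $t\ge0$ outcomes, the learner announces $q_t\in\mathcal D$ and pays $f(q_t(y_{t+1}))$, where
$$f(x)=\ln\frac1x+k\ln\ln\Big(\frac1x+c\Big),\qquad k\ge1,\quad c\ge1,\tag{1}$$
and $f(0)=\infty$. We work in nats. Dividing our regrets by $\ln2$ gives those of [5].

### B. Stochastic regret

Write $L(p,q)=\sum_{i:p_i>0}p_if(q_i)$. As in [5], the regret is
$$R_n(p)=\sum_{t=0}^{n-1}\mathbb E_p\big[L(p,q_t)-L(p,p)\big].\tag{2}$$
The minimax regret is $V_n=\inf\sup_{p\in\mathcal D}R_n(p)$, where the infimum is over learners that may depend on $n$. An *anytime* learner does not depend on $n$.

### C. Honest sources

Let $L^*(p)=\min_qL(p,q)$. The gain from misreporting is $G(p)=L(p,p)-L^*(p)$. We call $p$ *honest* if $G(p)=0$, and write $\mathcal H$ for the set of honest sources. Define
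$$g(x)=(1+cx)\ln\Big(\frac1x+c\Big).\tag{3}$$
Lemma 1 below shows that $L(p,\cdot)$ has a unique minimizer $T(p)$. It is the distribution $q$ for which $q_i/(1+k/g(q_i))$ is proportional to $p_i$.

**Definition 1.** A *direction* at $z\in\mathcal H$ is a nonzero vector $v$ that vanishes outside the support of $z$ and has $\sum_iv_i=0$. The source $z$ is *degenerate* if, for some direction $v$, the number $g'(z_i)v_i$ is the same for all $i$ in the support. The pair $(m,c)$ is *resonant* if $\mathcal H$ contains a degenerate source, and *regular* otherwise.

**Proposition 1.**

1. *A source $p$ is honest if and only if $g(p_i)$ is constant on its support. Moreover $|\mathcal H|\le C3^m$, with $C$ depending only on $c$.*
2. *If $c\ln(1+c)\le1$, and in particular if $c=1$, then $\mathcal H$ consists of the uniform distributions on nonempty subsets, and $(m,c)$ is regular for all $m$.*
3. *For all but countably many $c$, the pair $(m,c)$ is regular for all $m$.*
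4. *If $c\ln(s+c)=s$ for an integer $2\le s\le m$, then $(m,c)$ is resonant.*

The proof is in Section VII-B. Neither honesty nor resonance depends on $k$.

## III. Known-Horizon Setting

For this setting we use exponential weights over a grid of forecasts, with a prior concentrated near the honest sources. The resulting bound is tight jointly in $n$ and $m$.

**Theorem 1.** *There is a constant $C$, depending only on $k$ and $c$, such that for every regular $(m,c)$ and every $n\ge m$,*
$$\Big|V_n-\frac m2\ln\min\Big\{\frac nm,\ \ln^4m\Big\}\Big|\le Cm.$$
*In particular, $V_n$ is bounded in $n$, and equals $2m\ln\ln m+O(m)$ once $n\ge m\ln^4m$.*

The proof is in Section VII-C. The fourth power has a simple source. At a small distance $d$ from the uniform distribution, the best forecast differs from the truth by about $d/\ln^2m$, so the gain per round is about $d^2/\ln^4m$.

**Remark 1.** No add-$\beta$ estimator has bounded regret. The function $f(x)+\ln x$ is convex by (8) below, so the uniform source $u$ satisfies $L(u,q)-L(u,u)\ge D(u\|q)$, where $D$ is relative entropy. By [14], the regret of add-$\beta$ at $u$ is therefore at least $\frac{m-1}2\ln n-O(1)$.

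## IV. Anytime Setting

When the horizon is unknown, the learner stays close to the most likely honest source until the evidence against it reaches an iterated-logarithm threshold. Let $N_t(i)$ count the occurrences of $i$ among $y_1,\ldots,y_t$. Put $S_t(z)=tD(N_t/t\,\|\,z)$, with $S_0=0$.

> **Algorithm 1: Shrinkage to an honest source**
>
> For $t=0,1,2,\ldots$:
>
> 1. Set $\ell_t=\ln\ln(t+16)$ and $b_t=\ell_t+\ell_t^{2/3}$.
> 2. Set $\tilde p_t(i)=(N_t(i)+1)/(t+m)$ and $\tilde q_t=T(\tilde p_t)$.
> 3. Choose $z_t\in\mathcal H$ minimizing $S_t$, and set $w_t=\min\{1,e^{S_t(z_t)-b_t}\}$.
> 4. Announce $q_t=(1-w_t)z_t+w_t\tilde q_t$.

Define $\psi(x)=\big(1+\ln(1/x+c)\big)/g(x)^2$ and
$$\kappa=1+k\max_{z\in\mathcal H}\ \max_v\ \frac{\sum_i\psi(z_i)\,v_i^2/z_i}{\sum_iv_i^2/z_i},\tag{4}$$
where $v$ ranges over the directions at $z$ and the sums are over the support of $z$.

**Theorem 2.** *Let $(m,c)$ be regular.*

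*(a) There is a constant $C$, depending only on $m,k,c$, such that Algorithm 1 satisfies, for all $p\in\mathcal D$ and $n\ge2$,*
$$R_n(p)\le\kappa b_n+C\qquad\text{and}\qquad R_n(p)\le-nG(p)+C\ln n.$$

*(b) Every anytime learner satisfies*
$$\limsup_{n\to\infty}\ \frac{\sup_pR_n(p)}{\ln\ln n}\ge\kappa.$$

The proof is in Section VII-D. Since $b_n\sim\ln\ln n$, the constant $\kappa$ is exact. The second bound in (a) says that the same learner has logarithmic regret against the best forecast $T(p)$. That order is optimal, by (9) below and [2].

The soft weight $w_t$ protects the constant. A source can make the learner wait at an honest point and then produce an unseen symbol, and each of these can cost order $\ln\ln n$. Algorithm 1 raises the probability of unseen symbols as evidence accumulates, so the two costs share one budget.

**Remark 2.** Since $g\ge2\ln2$, we have $\psi\le g^{-2}+g^{-1}<5/4$. Thus $1<\kappa<1+5k/4$. For $c=1$ and every $m\ge2$,
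$$\kappa=1+\frac{4(1+\ln3)}{9\ln^23}\,k\approx1+0.773\,k.$$
Indeed, $\psi(1/s)=\frac{s^2(1+\ln(s+1))}{(s+1)^2\ln^2(s+1)}$ is about $0.773$ at $s=2$. It is below $0.7$ for $3\le s\le6$, and below $3/4$ for $s\ge7$, where $\ln(s+1)>2$.

## V. Resonant Setting

At a degenerate source the gain vanishes to fourth order along some direction, and no longer pays for learning.

**Theorem 3.** *If $(m,c)$ is resonant, then $V_n\ge\frac14\ln n-O(1)$, and the anytime learner $q_t=\tilde q_t$ has $\sup_pR_n(p)=O(\ln n)$.*

The proof is in Section VII-E. For example, $V_n$ is bounded in $n$ at $c=1$, but is $\Theta(\log n)$ at the root $c\approx1.571$ of $c\ln(2+c)=2$.

## VI. Concluding Remarks

We have determined the growth of the stochastic regret of [5] for all parameters with $k\ge1$, with and without knowledge of the horizon. Regret below $\log n$ is possible because the true distribution is a beatable benchmark under this loss. Our results concern the loss (1), which only approximates the number of questions in an actual search. The coefficient of the $O(m)$ term in Theorem 1 and the leading constant in Theorem 3 remain open.

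## References

[1] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] Q. Xie and A. R. Barron, "Minimax redundancy for the class of memoryless sources," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[3] A. Orlitsky and N. P. Santhanam, "Speaking of infinity," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] Y. Dagan, Y. Filmus, D. Kane, and S. Moran, "The entropy of lies: playing twenty questions with a liar," arXiv:1811.02177, 2018.

[5] P. Samanta, N. Karamchandani, and J. Nair, "Sequence prediction under a lying oracle," arXiv:2608.14102, 2026.

[6] J. M. Bernardo, "Expected information as expected utility," *Ann. Statist.*, vol. 7, 1979.

[7] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, "Optimal anytime regret with two experts," arXiv:2002.08994, 2020.

[8] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

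[9] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[10] S. van der Pas and P. Grünwald, "Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection," arXiv:1408.5724, 2014.

[11] A. Kirichenko and P. Grünwald, "Minimax rates without the fixed sample size assumption," arXiv:2006.11170, 2020.

[12] A. Corenflos, "An iterated-logarithm price of anytime validity for log-optimal e-processes," arXiv:2611.11874, 2026.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998, Ch. 8.

[14] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[15] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Mach. Learn. Res.*, vol. 13, 2012.

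[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[17] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1904.02291.

## VII. Proofs

In Sections A–C, the constants $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $k$ and $c$. In Sections D and E they may also depend on $m$. They never depend on $p$, $t$ or $n$.

### A. Preliminaries

Let $\|\cdot\|$ be the Euclidean norm and $h(p,q)=\|\sqrt p-\sqrt q\|$ the Hellinger distance. We use two standard facts. The first is
$$h^2(p,q)\le D(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}\le(1+\sqrt B)^2h^2(p,q),\tag{5}$$
where the last step requires $p_i\le Bq_i$ for all $i$. The second is that, for nonzero vectors $a,b$,
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.\tag{6}$$

Write $\lambda=\ln(1/x+c)$. Then $g'=c\lambda-1/x$ and $g''=1/(x^2(1+cx))$. Hence $g$ is strictly convex, and $g(0+)=\infty$. Also $g(x)\ge(1+x)\ln(1+1/x)\ge2\ln2>1$ on $(0,1]$.

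Put $Z=1+k/g$ and $Z(0)=1$, so that $1\le Z\le1+k$. Differentiation gives
$$f'=-\frac Zx,\qquad xZ'=\frac{k(1-cx\lambda)}{g^2},\qquad Z+xZ'=1+k\psi.\tag{7}$$
Since $1<g\le(1+2cx)\lambda\le2g$, we also have
$$x^2f''=Z-xZ'=1+k\,\frac{(1+2cx)\lambda-1}{g^2}\in[1,Z^2].\tag{8}$$
Consequently $f$, $f+\ln x$ and $e^{-f}$ are convex, while $e^{-\alpha f}$ is concave on any interval where $0<\alpha\le Z^{-2}$. In particular, $e^{-\eta f}$ is concave on $[0,1]$ for $\eta=(1+k)^{-2}$. Exp-concavity of $f$ was first shown, with a better constant, in [5].

Let $\phi(x)=x/Z(x)$. By (8), $0<\phi'\le1$. Define $U:\mathcal D\to\mathcal D$ by
$$U(q)_i=\phi(q_i)\Big/\sum_j\phi(q_j).$$
Then $U(q)_i$ is within a factor $1+k$ of $q_i$. The map $U$ is a bijection, because for each $r\in\mathcal D$ exactly one $s\in(0,\phi(1)/\max_ir_i]$ solves $\sum_i\phi^{-1}(sr_i)=1$. Finally, let $W(p)$ be the variance of $Z(p_y)$ when $y\sim p$.

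The next lemma compares the loss with log-loss. Its upper bound is an instance of the link between mixability and curvature [15].

**Lemma 1.** *For all $p,q,q'\in\mathcal D$,*
$$D(p\|U(q))\le L(p,q)-L^*(p)\le\eta^{-1}D(p\|U(q)).\tag{9}$$
*Thus $T=U^{-1}$, and $p$ is honest if and only if $U(p)=p$. Moreover,*
$$G(p)\asymp W(p)\asymp h^2(p,U(p)),\tag{10}$$
$$h(U(q),U(q'))\le Ch(q,q'),\qquad h^2(p,T(p))\le CG(p).\tag{11}$$

*Proof.* Put $r=U(q)$. We may assume that the support of $q$ contains that of $p$, since otherwise all terms of (9) are infinite.

For the lower bound, set $q'_i=q_i+\phi(q_i)(p_i/r_i-1)$ on the support of $q$, and $q'_i=0$ elsewhere. These numbers are nonnegative and sum to one. The convex function $e^{-f}$ has derivative $e^{-f}/\phi$, so $e^{-f(q_i')}\ge e^{-f(q_i)}p_i/r_i$. Hence $L(p,q')\le L(p,q)-D(p\|r)$.

For the upper bound, let $q'$ be arbitrary. On the support of $q$, concavity of $e^{-\eta f}$ gives
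$$e^{\eta(f(q_i)-f(q'_i))}\le1+\eta\,(q'_i-q_i)/\phi(q_i).$$
The mean of the right side under $r$ is at most one. Jensen's inequality under $p$ then yields $\eta\,(L(p,q)-L(p,q'))\le D(p\|r)$. This proves (9).

With $Y=1/Z(p_y)\in[1/(1+k),1]$, we have
$$D(p\|U(p))=\ln\mathbb EY-\mathbb E\ln Y\asymp\operatorname{Var}Y\asymp W(p).$$
Together with (5) and (9), this gives (10).

The map $s\mapsto\sqrt{\phi(s^2)}$ has derivative $\phi'\sqrt Z\in(0,\sqrt{1+k}]$, and $\sum_j\phi(q_j)\ge1/(1+k)$. So (6) gives the first part of (11).

For the second part, let $q=T(p)$ and $\bar q=(p+q)/2$. Convexity of $f+\ln x$ gives
$$L^*(p)\le L(p,\bar q)\le\frac{L(p,p)+L^*(p)}2-\sum_{i:p_i>0}p_i\ln\frac{\bar q_i}{\sqrt{p_iq_i}}.$$
By $\ln x\ge1-1/x$, the last logarithm is at least $(\sqrt{p_i}-\sqrt{q_i})^2/(p_i+q_i)$. Since $q_i\le(1+k)p_i$, the claim follows. ∎

Now let $p$ be random. The posterior mean minimizes expected relative entropy, so (9) and the chain rule for mutual information give
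$$V_n\ge I(p;y_1,\ldots,y_n)-n\,\mathbb EG(p).\tag{12}$$

### B. Proof of Proposition 1

By (10), $p$ is honest exactly when $g(p_i)$ is constant on its support. As $g$ is strictly convex, an honest source takes at most two positive values.

Suppose it takes the values $x<x'$, with multiplicities $s$ and $s'$. Convexity gives $g(x)=g(x')\le g(1)$. Hence $x\ge x_1$ for some $x_1>0$ depending only on $c$, and $s+s'\le1/x_1$. For given $s,s'$, the number $x$ is a zero in $[x_1,1/(s+s')]$ of
$$\Psi(x,c)=g\big((1-sx)/s'\big)-g(x).$$
This function is analytic and nonconstant in $x\in(0,1/s)$, so it has finitely many such zeros. Each can be placed on the alphabet in at most $3^m$ ways, and there are fewer than $2^m$ uniform sources. This proves part 1.

A point mass has no directions. A uniform source on $s\ge2$ symbols is degenerate exactly when $g'(1/s)=0$, that is, when $c\ln(s+c)=s$. This proves part 4, and accounts for one value of $c$ for each $s$. If $c\ln(1+c)\le1$, then $g'(1)\le0$, so $g'<0$ on $(0,1)$. This proves part 2.

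For a two-valued honest source, $g'(x)<0<g'(x')$. Degeneracy therefore means $s/g'(x)+s'/g'(x')=0$, which is the equation $\partial_x\Psi=0$. The function $\partial_cg=x(\lambda+1)$ has $x$-derivative $\lambda+1-1/(1+cx)>0$, so $\partial_c\Psi>0$ when $x<1/(s+s')$. In that region, the zero set of $\Psi$ is covered by countably many graphs of analytic functions $c(x)$. Degeneracy occurs only at their critical values, which form a countable set. This proves part 3. ∎

### C. Proof of Theorem 1

We first show that a source with little to gain is close to an honest one.

**Lemma 2.** *If $(m,c)$ is regular, then $\min_{z\in\mathcal H}h^2(p,z)\le C\,W(p)\ln^4m$ for all $p\in\mathcal D$.*

*Proof.* Write $W=W(p)$ and $d=\min_{z\in\mathcal H}h(p,z)$. The entries of $p$ that are at least $1/(2m)$ carry mass at least $1/2$. One of them, $x$, therefore satisfies $(Z(x)-\mathbb EZ(p_y))^2\le2W$, and so
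$$\sum_ip_i\big(Z(p_i)-Z(x)\big)^2\le3W.\tag{13}$$
By (7), $uZ'(u)\ln^2u\to k$ as $u\to0$. Fix $x_0\in(0,e^{-2})$ such that $uZ'(u)\ge k/(2\ln^2u)$ on $(0,ex_0]$ and $Z(ex_0)\le Z(1)$. By convexity of $g$, we have $Z\ge Z(ex_0)$ on $[ex_0,1]$.

*Case 1: $x\le x_0$.* Integrating $Z'$ within $[x/e,ex]$, and comparing with the endpoints outside this interval, we obtain
$$|Z(u)-Z(x)|\ge\frac{k\min\{1,|\ln(u/x)|\}}{2\ln^2(2em)}\qquad(0<u\le1).$$
Let $J=\{i:|\ln(p_i/x)|\le1\}$, which is nonempty. By (13),
$$\|\sqrt p-\sqrt x\,\mathbf 1_J\|^2\le\sum_ip_i\min\{1,\ln^2(p_i/x)\}\le CW\ln^4m.$$
The uniform distribution on $J$ is honest, so (6) completes this case.

*Case 2: $x>x_0$.* We claim that $d^2\le CW$. Otherwise there is a sequence of regular alphabet sizes and sources, all in this case, with $d>0$ and $W/d^2\to0$. Since $d^2\le2$, we have $W\to0$.

Because $Z(x)\ge Z(x_0)>Z(x_0/2)$, (13) shows that the entries below $x_0/2$ have total mass $O(W)$. There are at most $2/x_0$ other entries. After relabelling and passing to a subsequence, they are $p_1,\ldots,p_s$ with $s$ fixed, and they converge to a distribution $z$ with support $[s]$.

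Let $p'$ be $p$ conditioned on $[s]$. Then $h^2(p,p')=O(W)$, and (13) gives $Z(p'_i)-Z(p'_1)=O(\sqrt W)$ for $i\le s$. Thus $z$ is honest, and by regularity it is not degenerate. This means that the map
$$v\mapsto\big(Z(z_i+v_i)-Z(z_1+v_1)\big)_{i\le s},$$
restricted to vectors with zero sum, has an injective derivative at $0$. It follows that $\|p'-z\|=O(\sqrt W)$. Hence $d^2\le h^2(p,z)=O(W)$, a contradiction. ∎

For the rest of this section, put $Q=\min\{n/m,\ln^4m\}$.

#### 1) Lower bound on $V_n$

Let $\delta=\frac14\sqrt{mQ/n}\le\frac14$. Take $\theta_1,\ldots,\theta_{m-1}$ independent and uniform on $[-\delta/m,\delta/m]$, put $\theta_0=\theta_m=0$, and set $p_i=1/m+\theta_i-\theta_{i-1}$.

By (7), $|Z'|\le Cm/\ln^2m$ on $[1/(2m),3/(2m)]$. Hence $W(p)\le C\delta^2/\ln^4m$, and (10) gives $nG(p)\le Cm$.

The vector $(p_1,\ldots,p_{m-1})$ is a volume-preserving affine image of $\theta$, so its differential entropy is $(m-1)\ln(2\delta/m)$. The estimate $N_n(i)/n$ of $p_i$ has mean square error at most $1/(mn)$. The Gaussian bound on conditional entropy gives
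$$I(p;y_1,\ldots,y_n)\ge(m-1)\Big(\ln\frac{2\delta}m-\frac12\ln\frac{2\pi e}{mn}\Big)=\frac{m-1}2\ln\frac Q{8\pi e}.$$
By (12), $V_n\ge\frac m2\ln Q-Cm$.

#### 2) Upper bound on $V_n$

We recall the guarantee for exponential weights [16, Ch. 3]. At rate $\alpha$, this rule averages the forecasts of finitely many experts $a$, with weights proportional to $\pi_a\exp(-\alpha\cdot\text{past loss of }a)$. Write $\mathbb E_a$ for this average, and suppose that in every round
$$f\big(\mathbb E_aq^a(y)\big)\le-\alpha^{-1}\ln\mathbb E_ae^{-\alpha f(q^a(y))}+\epsilon.\tag{14}$$
Telescoping the total weight shows that the rule's loss exceeds that of any expert $a$ by at most $\alpha^{-1}\ln(\sum_{a'}\pi_{a'}/\pi_a)+n\epsilon$. We apply the rule at two levels.

*Inner level.* Let $K=\lceil\sqrt Q\rceil$. To each vector $j$ of $m$ positive integers with $\sqrt n\le\|j\|\le\sqrt n+\sqrt m$, attach the constant forecast $q^j_i=j_i^2/\|j\|^2$. Group these vectors into boxes according to $a=(\lceil j_i/K\rceil)_{i\le m}$. Each box has at most $K^m$ members. In each nonempty box, run exponential weights with equal initial weights and rate $\eta_0=(1+2k/\ln m)^{-2}$.

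We check (14) for a given box and outcome $y$. If all members have $q^j_y\le m^{-1/2}$, it holds with $\epsilon=0$, because $Z\le1+2k/\ln m$ on $(0,m^{-1/2}]$.

Otherwise some member has $j_y>\sqrt n\,m^{-1/4}$, and every member $j'$ satisfies
$$\Big|\frac{j'_y}{j_y}-1\Big|\le\frac{m^{1/4}\sqrt Q}{\sqrt n}\le\min\big\{2^{-1/4},\ C\sqrt{m/n}\big\}.$$
The norms of the members agree within a factor $1+\sqrt{m/n}$. Since $|xf'|\le1+k$, their losses lie in an interval of length $C\sqrt{m/n}$. Convexity of $f$ and Hoeffding's lemma now give (14) with $\epsilon=Cm/n$.

Since $\eta_0^{-1}\le1+C/\ln m$, each box learner has regret at most
$$\eta_0^{-1}m\ln K+Cm\le\frac m2\ln Q+Cm\tag{15}$$
against each of its members.

*Outer level.* Combine the box learners at rate $\eta$, for which (14) holds with $\epsilon=0$. Use the initial weights
$$\pi_a=\sum_{z\in\mathcal H}\exp\big(-\|a-\sqrt{nz}/K\|_1\big).$$
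For every real $x$ we have $\sum_{s\in\mathbb Z}e^{-|s-x|}\le4$. So the total weight is at most $4^m|\mathcal H|\le e^{Cm}$.

*Comparator.* Fix $p$, let $q=T(p)$, and set $j_i=\lfloor\sqrt{nq_i}\rfloor+1$. This vector is in the grid, and $q^j_i\ge q_i/4$. By (6), $h(q^j,q)\le2\sqrt{m/n}$. Applying (9), (5) and (11) in turn,
$$L(p,q^j)-L^*(p)\le Ch^2\big(U(q),U(q^j)\big)\le Cm/n.\tag{16}$$
The box $a$ of $j$ satisfies $|a_i-\sqrt{nq_i}/K|\le1$. With $d=\min_{z\in\mathcal H}h(q,z)$, Cauchy–Schwarz gives $\ln(1/\pi_a)\le m+d\sqrt{mn}/K$. Adding the outer regret to (15) and $n$ times (16), we get
$$R_n(p)\le\frac m2\ln Q+Cm+\Big[\frac{Cd\sqrt{mn}}K-nG(p)\Big].$$
If $Q=n/m$, the bracket is at most $Cm$, since $d\le\sqrt2$. Otherwise $K\ge\ln^2m$. Then Lemma 2, (10) and (11), with $U(q)=p$, give
$$d^2/K^2\le CW(q)\le Ch^2(q,p)\le CG(p).$$
The bracket is then at most $C\sqrt{m\cdot nG(p)}-nG(p)\le C^2m/4$. This completes the proof of Theorem 1. ∎

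### D. Proof of Theorem 2

We begin with the cost of forecasting an honest source $z$ when the truth is $z+v$, for a direction $v$. Taylor expansion and (7) give
$$L(z+v,z)-L(z+v,z+v)=\sum_iZ(z_i)v_i+\sum_i\big(1+k\psi(z_i)\big)\frac{v_i^2}{2z_i}+O(\|v\|^3).\tag{17}$$
The first sum vanishes because $Z(z_i)$ is constant. Also
$$D(z+v\|z)=\sum_i\frac{v_i^2}{2z_i}+O(\|v\|^3).\tag{18}$$
Both expansions are uniform over $z+v\in\mathcal D$ with $z_i+v_i\ge z_i/e$.

Next we control the excess loss $X_t=L(p,\tilde q_t)-L^*(p)\ge0$ of the plug-in forecast. This step does not use regularity.

**Lemma 3.** *There is a constant $C_0$ such that, for all $p$, $t$ and $x\ge1$,*
$$\mathbb EX_t^2\le\frac C{(t+m)^2},\qquad\mathbb E\big((t+m)X_t-C_0x^2\big)^+\le Cxe^{-x}.$$

*Proof.* By (9) and (5),
$$(t+m)X_t\le C+C\sum_i\frac{(N_t(i)-tp_i)^2}{N_t(i)+1}.$$
A binomial variable $N$ with mean $\nu$ satisfies $|N-\nu|\le\sqrt{2\nu x}+x$ with probability at least $1-2e^{-x}$, by Bernstein's inequality. If $\nu\le16x$, this bound is at most $7x$. If $\nu>16x$, it is at most $2\sqrt{\nu x}\le\nu/2$. In both cases $(N-\nu)^2/(N+1)\le49x^2$.

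Thus $\mathbb P((t+m)X_t>C_0x^2)\le2me^{-x}$ for $x\ge1$. Integrating this tail gives both claims. ∎

We now prove part (a) in four steps. Fix $p$, and write $G=G(p)$ and $\rho_t=L(p,q_t)-L(p,p)$.

#### 1) Exceptional rounds

Choose $\delta>0$ so small that distinct honest sources are more than $2\delta$ apart in Hellinger distance. We also require that any source within $\delta$ of $z\in\mathcal H$, once conditioned on the support of $z$, is entrywise within a factor $e$ of $z$. Since $Z(0+)=1<\kappa$, we can choose $t_0>1+k$ with $Z\le\kappa$ on $(0,(1+k)/t_0]$.

Call round $t$ *exceptional* if $t<t_0$, or if $w_t<1$ and $h(p,z_t)\ge\delta$. The empirical distribution maximizes the likelihood, so $S_t(z)\ge\sum_{s\le t}\ln(p_{y_s}/z_{y_s})$. Markov's inequality for the square root of the likelihood ratio gives, for each $z\in\mathcal H$,
$$\mathbb P\big(S_t(z)<b_t\big)\le e^{b_t/2-th^2(p,z)/2}.\tag{19}$$
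Here $e^{b_t/2}\le\ln(t+16)$. Every entry of $q_t$ is at least $e^{-b_t}/(C(t+m))$, so $\rho_t\le\rho_t+G\le C\ln(t+2)$. By (19), exceptional rounds contribute at most $C$ to both $R_n(p)$ and $R_n(p)+nG$.

Suppose that no honest source is at distance less than $\delta$ from $p$. Then $G\ge1/C$ by Lemma 2 and (10). Every other round has $w_t=1$, so $\rho_t=X_t-G\le X_t^2/(4G)$. Lemma 3 gives both bounds of part (a).

From now on, let $z$ be the unique honest source with $d=h(p,z)<\delta$. Let $J$ be its support, let $p'$ be $p$ conditioned on $J$, and put
$$\mu=1-p(J),\qquad\Delta=D(p'\|z),\qquad\xi_i=\ln\frac{p'_i}{z_i},\qquad\Lambda_t=\sum_{s\le t}\xi_{y_s}.$$
We use $\Lambda_t$ only on the event $F_t$ that $y_1,\ldots,y_t\in J$. This event has probability $(1-\mu)^t$, and given $F_t$ the outcomes are i.i.d. from $p'$.

By the choice of $\delta$ and Pinsker's inequality, $|\xi_i|\le\min\{1,C\sqrt\Delta\}$. In particular $\Delta\le1$. Further,
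$$\mu\le d^2,\qquad\Delta\le Cd^2,\qquad G\asymp d^2.\tag{20}$$
The second relation follows from (5) and $h^2(p,p')\le2\mu$. The third follows from Lemma 2, (10), (11) and $U(z)=z$.

#### 2) Regret in one round

Let $A_t=\{w_t<1,\ z_t=z\}$, which is contained in $F_t$. We claim that in every round that is not exceptional,
$$\rho_t\le w_t(X_t-G)+\mathbb I(A_t)B_t,\tag{21}$$
where
$$B_t=\kappa\Big(\Delta+\mu\ln\frac1{w_t}\Big)+C\Delta^{3/2}+C(t+m)\mu^2.$$
Outside $A_t$, such a round has $w_t=1$ and there is nothing to prove. On $A_t$, drop the index $t$ from $w_t$, $q_t$ and $\tilde q_t$.

For $i\in J$, convexity and monotonicity of $f$ give
$$f(q_i)-f(p_i)\le w\,[f(\tilde q_i)-f(p_i)]+(1-w)[f(z_i)-f(p'_i)].$$
Weighted by $p_i$, the last terms sum to $(1-w)(1-\mu)[L(p',z)-L(p',p')]$. By (17), (18) and (4), this is at most $\kappa\Delta+C\Delta^{3/2}$.

For $i\notin J$ with $p_i>0$, we have $q_i=w\tilde q_i$, and
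$$f(q_i)-f(p_i)=w\,[f(\tilde q_i)-f(p_i)]+[f(w\tilde q_i)-f(\tilde q_i)]+(1-w)[f(\tilde q_i)-f(p_i)].$$
Since $i$ has not been seen, $\tilde q_i$ is within a factor $1+k$ of $1/(t+m)$. By $f'=-Z/x$ and $t\ge t_0$, the second bracket is at most $\kappa\ln(1/w)$. The third is at most $(1+k)p_i/\tilde q_i\le C(t+m)\mu$. Weighting by $p_i$ and summing over all $i$ proves (21).

#### 3) Upper bound on the plug-in term

We show that
$$\sum_{t\ge0}\mathbb E\big[w_t(X_t-G)^+\big]\le C.\tag{22}$$
For $td^2\ge1$, use $(X_t-G)^+\le X_t^2/(4G)$. By Lemma 3 and (20), these terms sum to at most $C$.

Now let $td^2<1$, so that $t\mu<1$ and $t\Delta\le C$. We have $\mathbb P(F_t^c)\le t\mu$. Using Cauchy–Schwarz off $F_t$, and Lemma 3 with $x=b_t$ on $F_t$,
$$\mathbb E[w_tX_t]\le\frac C{t+m}\Big(\sqrt{t\mu}+b_t^2\,\mathbb E_{p'}w_t+b_te^{-b_t}\Big).\tag{23}$$
To bound $\mathbb E_{p'}w_t$, we use Agrawal's inequality [17, Thm. I.3], which states that
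$$\mathbb E_ze^{\theta S_t(z)}\le(1-\theta)^{-(m-1)}\qquad(0\le\theta<1).$$
Take $s=2+\sqrt{b_t}$ and $\theta=1-2/s$. Since $\mathbb E_z\xi\le0$, Hoeffding's lemma gives $\mathbb E_ze^{s\Lambda_t}\le e^{Cs^2t\Delta}\le e^{Cs^2}$. Also $w_t\le e^{\theta(S_t(z)-b_t)}$. A change of measure and Hölder's inequality with exponents $s$ and $s/(s-1)$ yield
$$\mathbb E_{p'}w_t\le e^{-\theta b_t}\,\mathbb E_z\big[e^{\Lambda_t}e^{\theta S_t(z)}\big]\le e^{-\theta b_t}e^{Cs}(s-1)^{m-1}\le e^{-b_t+C\sqrt{b_t}}.$$
Because $b_t=\ell_t+\ell_t^{2/3}$, the last two terms of (23) contribute at most $C/((t+16)\ln(t+16)\,\ell_t^2)$, which is summable. The first term, summed over $t\mu<1$, contributes at most $C$. This proves (22).

#### 4) Upper bound on the waiting term

Put $b=b_n$. On $A_t$ with $t<n$, we have $\Lambda_t\le S_t(z)<b$ and $\ln(1/w_t)\le b-\Lambda_t$. Hence
$$\sum_{t<n}\mathbb E\Big[\mathbb I(A_t)\Big(\Delta+\mu\ln\frac1{w_t}\Big)\Big]\le\sum_{t<n}(1-\mu)^t\,\mathbb E_{p'}\big[\mathbb I(\Lambda_t\le b)\big(\Delta+\mu(b-\Lambda_t)\big)\big].\tag{24}$$
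A single potential bounds both parts of this sum. Define
$$\Phi(x)=\begin{cases}b+2-x,&x\le b+1,\\ e^{b+1-x},&x>b+1.\end{cases}$$
This is a positive concave function of $e^{-x}$, and $\mathbb E_{p'}e^{-\xi}=1$. So $\mathbb E_{p'}\Phi(x+\xi)\le\Phi(x)$ for all $x$. If $x\le b$, then $|\xi|\le1$ gives $\mathbb E_{p'}\Phi(x+\xi)=\Phi(x)-\Delta$. Using $\Delta\le1$, we obtain
$$\Phi(x)-(1-\mu)\,\mathbb E_{p'}\Phi(x+\xi)\ge\mathbb I(x\le b)\big(\Delta+\mu(b-x)\big).$$
Substituting $x=\Lambda_t$ and telescoping bounds (24) by $\Phi(0)=b+2$.

For the remaining terms of $B_t$, (19) and (20) give
$$\Delta^{3/2}\sum_{t<n}\mathbb P(A_t)\le Cd^3\sum_{t<n}\sqrt{t+1}\,e^{-td^2/2}\le C,$$
and $\sum_{t<n}(1-\mu)^t(t+m)\mu^2\le m+1$. Therefore
$$\sum_{t<n}\mathbb E[\mathbb I(A_t)B_t]\le\kappa b_n+C.\tag{25}$$
Combining Step 1 with (21), (22) and (25) gives $R_n(p)\le\kappa b_n+C$.

Inequality (21) also implies $\rho_t+G\le X_t+\mathbb I(A_t)(G+B_t)$. By (19) and (20),
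$$G\sum_{t<n}\mathbb P(A_t)\le Cd^2\sum_{t<n}\min\{1,e^{(b-td^2)/2}\}\le Cb.$$
With Lemma 3 and (25), this gives $R_n(p)+nG\le C\ln n$. Part (a) is proved.

#### 5) Lower bound for anytime learners

Choose $z$ and $v$ attaining (4), scaled so that $\sum_iv_i^2/z_i=2$, and let $p^\theta=z+\theta v$. By (17) and (18), as $\theta\to0$,
$$L(p^\theta,z)-L(p^\theta,p^\theta)\sim\kappa\theta^2,\qquad D(p^\theta\|z)\sim\theta^2.\tag{26}$$
Put $\Gamma_\theta(q)=L(p^\theta,q)-L(p^\theta,z)$. Then $\Gamma_0\ge0$ because $z$ is honest. By (9) and $U(z)=z$, for small $\theta$ and every $q$,
$$\Gamma_\theta(q)\ge-\eta^{-1}D(p^\theta\|z)\ge-C_1\theta^2.\tag{27}$$

Fix an integer $M\ge2$ and let $\epsilon=1/M$. When $\Gamma_0(q)$ is finite, $\Gamma_{\epsilon\theta}(q)=\epsilon\Gamma_\theta(q)+(1-\epsilon)\Gamma_0(q)$. Applying (27) at $\epsilon\theta$ gives
$$\Gamma_\theta(q)\ge-C_1\epsilon\theta^2-M\,\Gamma_0(q).\tag{28}$$

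Fix an anytime learner. We may assume that $R_N(z)=\sum_{t<N}\mathbb E_z\Gamma_0(q_t)\le\kappa\ln\ln N$ for all large $N$, since otherwise part (b) already holds.

Let $s\to\infty$ through the integers. Consider the $s$ disjoint windows $[M^{j-1},M^j)$ with $s<j\le2s$. One of them, say $[\epsilon n,n)$, satisfies
$$\sum_{\epsilon n\le t<n}\mathbb E_z\Gamma_0(q_t)\le\frac{\kappa\ln\ln M^{2s}}s=s^{-1+o(1)}.$$
Note that $\ln\ln n\sim\ln s$. Let $\mathcal E$ be the event $\sum_{\epsilon n\le t<n}\Gamma_0(q_t)>1$. By Markov's inequality, $\mathbb P_z(\mathcal E)\le s^{-1+o(1)}$.

Choose $\theta>0$ with $n\theta^2=(1-\epsilon)\ln s$. Let $\Lambda$ be the log-likelihood ratio of $p^\theta$ to $z$ on $n$ outcomes. Under $p^\theta$, it has mean $(1-\epsilon+o(1))\ln s$ and variance $O(\ln s)$. By a change of measure and Chebyshev's inequality,
$$\mathbb P_{p^\theta}(\mathcal E)\le\mathbb P_{p^\theta}\big(\Lambda>(1-\epsilon/2)\ln s\big)+s^{1-\epsilon/2}\,\mathbb P_z(\mathcal E)\longrightarrow0.$$
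On $\mathcal E$, apply (27) in all $n$ rounds. Off $\mathcal E$, apply (27) in the first $\epsilon n$ rounds and (28) in the rest. This gives
$$\sum_{t<n}\mathbb E_{p^\theta}\Gamma_\theta(q_t)\ge-(2C_1\epsilon+o(1))\,n\theta^2-M.$$
Adding $n$ times the first quantity in (26), we obtain
$$R_n(p^\theta)\ge\big((1-\epsilon)(\kappa-2C_1\epsilon)-o(1)\big)\ln\ln n$$
along a sequence of horizons tending to infinity. The constant $C_1$ does not depend on $M$, so letting $M\to\infty$ completes the proof of Theorem 2. ∎

### E. Proof of Theorem 3

Let $z$ be degenerate with direction $v$, and put $p^\theta=z+\theta v$. Both $Z(z_i)$ and $Z'(z_i)v_i$ are constant on the support of $z$. Hence the values $Z(p_i^\theta)$ on that support differ by $O(\theta^2)$, and (10) gives $G(p^\theta)=O(\theta^4)$.

For large $n$, take $\theta$ uniform on $[-n^{-1/4},n^{-1/4}]$. Then $nG(p^\theta)\le C$. For any $i$ with $v_i\ne0$, the statistic $(N_n(i)/n-z_i)/v_i$ estimates $\theta$ with mean square error at most $C/n$. The Gaussian bound on conditional entropy gives
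$$I(\theta;y_1,\ldots,y_n)\ge\ln(2n^{-1/4})-\tfrac12\ln(2\pi eC/n)\ge\tfrac14\ln n-C.$$
The lower bound follows from (12).

For the upper bound, the learner $q_t=\tilde q_t$ has $R_n(p)\le\sum_{t<n}\mathbb EX_t\le C\ln n$ for $n\ge2$, by Lemma 3. This completes the proof of Theorem 3. ∎
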